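# Contest design with ambiguity: Asymptotic optimality of Tullock lotteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much luck a revenue-maximizing contest should contain when the contestants are ambiguity averse. Values are i.i.d. and regular, bidders have maxmin preferences over a divergence ball, and the seller may use any winner-favored mechanism, including those that draw the winner at random. Under relative entropy, we find an exact threshold for the degree of ambiguity. Above it, a posted price to one bidder is optimal. Below it, no deterministic mechanism is optimal. With $n$ bidders and a fixed entropy per rival below the threshold, an explicit Tullock lottery with nonlinearly priced tickets is optimal up to $O(1/n)$, while the revenue of the all-pay auction tends to zero. For a ball of fixed radius and any $\phi$-divergence satisfying a growth condition, the optimal revenue falls short of the highest value by asymptotically $Cn^{-1/3}$, with $C$ explicit. A Tullock lottery attains this constant, whereas deterministic mechanisms lose a fixed fraction.

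## 1. Introduction

We study the design of contests for bidders with maxmin expected utility preferences (Gilboa and Schmeidler, 1989). An unconstrained seller would insure such bidders by paying the losers (Bose et al., 2006), but a contest, where bids are sunk, offers no such insurance. Baik and Hwang (2021) capture this through the class of *winner-favored* mechanisms. They show that the all-pay auction is optimal among its efficient members. In the contamination model, they show that it remains optimal, with a reserve price, when the allocation rule is endogenous.

These results assume that the reports determine the winner. We ask what happens when the seller may also use luck. A seller who cannot smooth a bidder's payoff with money can still smooth her probability of winning, at the cost of sometimes selecting a weaker bidder. This option turns out to change the answer completely. Throughout, values are i.i.d. and regular on a bounded interval.

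Our first result concerns relative entropy and holds for every number of bidders (Theorem 1). Competition raises revenue if and only if the entropy per rival is below an explicit threshold. Whenever it does, every optimal mechanism is random. In that case we bound the optimal revenue from both sides, and the lower bound is earned by a Tullock lottery whose tickets are truncated logarithms of virtual values. As the field grows with the entropy per rival fixed, the all-pay auction earns nothing, the best deterministic mechanism earns the single-buyer revenue, and the lottery earns the strictly larger optimal revenue (Corollary 1).

Our second result keeps the radius of the ball fixed and covers every $\phi$-divergence with $\phi(z)/(z\sqrt{\log z})\to\infty$ (Theorem 2). The optimal revenue approaches the highest value at rate $n^{-1/3}$, and a Tullock lottery attains the exact constant. In every optimal mechanism, the winner's rank is of order $n^{2/3}$ and winning probabilities are asymptotically proportional to expected payments.

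Section 2 presents the model, and Section 3 states and proves Theorem 1. Section 4 treats large contests. Section 5 describes exactly optimal allocation rules under relative entropy and contamination. Section 6 reviews related work and concludes.

## 2. Model

### 2.1. Agents and preferences

A seller offers one object to $n\ge2$ bidders. Her belief is that their values are independent draws from a law $P$ on $\Theta=[\underline\theta,\bar\theta]$, where $0\le\underline\theta<\bar\theta$. Expectations without a subscript refer to this belief.

**Assumption F.** The distribution function $F$ of $P$ has a continuous positive density $f$, and $\psi(\theta):=\theta-(1-F(\theta))/f(\theta)$ is strictly increasing.

Write $\psi_i=\psi(\theta_i)$. The optimal revenue from a single buyer is $R_1:=E[\psi^+]$, and a posted price attains it.

We identify a bidder's belief about her rivals with its density $Z$ relative to $P^{n-1}$. Her set of priors and her worst-case utility from a payoff schedule $\pi$ are
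$$\Delta:=\{Z\ge0:\ E[Z]=1,\ E[\phi(Z)]\le\eta\},\qquad V(\pi):=\inf_{Z\in\Delta}E[Z\pi].$$

**Assumption D.** We have $\eta>0$. The function $\phi:[0,\infty)\to[0,\infty]$ is convex, lower semicontinuous and finite near $1$, with $\phi(1)=0$.

Both assumptions are maintained throughout. *Relative entropy* corresponds to $\phi(z)=z\log z-z+1$. The *contamination model* corresponds to $\eta<1$, with $\phi=0$ on $[1-\eta,\infty)$ and $\phi=\infty$ elsewhere.

The functional $V$ is monotone, concave and positively homogeneous. Its infimum may be taken over a countable $L^1$-dense subset of $\Delta$, so the interim quantities below are measurable.

### 2.2. Mechanism design

A mechanism $(x,t)$ consists of measurable winning probabilities $x_i(\theta_i,\theta_{-i})\ge0$ with $\sum_ix_i\le1$, and bounded measurable expected transfers $t_i(\theta_i,\theta_{-i})$. Define
$$X_i(\theta)=E[x_i(\theta,\cdot)],\quad v_i(\theta)=V(x_i(\theta,\cdot)),\quad T_i(\theta)=E[t_i(\theta,\cdot)],\quad U_i(\theta)=V(\theta x_i(\theta,\cdot)-t_i(\theta,\cdot)).$$
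The mechanism is *feasible* if, for all $i,\theta,\hat\theta$,
$$U_i(\theta)\ge\max\{0,\ V(\theta x_i(\hat\theta,\cdot)-t_i(\hat\theta,\cdot))\}.$$
Its revenue is $\sum_iE[T_i]$. As in Baik and Hwang (2021), the seller's lottery is evaluated state by state, and bidders do not hedge by randomizing their reports.

**Definition 1.** A mechanism is *winner-favored* if, outside null sets,
$$x_i(\theta,\omega)>x_i(\theta,\omega')\implies t_i(\theta,\omega)\le t_i(\theta,\omega').$$
It is an *all-pay contest* if each $t_i$ depends only on $\theta_i$. It is *deterministic* if $x_i\in\{0,1\}$ almost everywhere (a.e.).

For deterministic mechanisms, the first condition is that of Baik and Hwang. For random mechanisms, it says that a bidder is not charged more, in expectation, in states where she is more likely to win. It allows all-pay contests, as well as contests that refund part of the winner's own bid.

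**Optimal Contest Problem.** Maximize revenue over feasible winner-favored mechanisms. We denote the value by $R_n$.

Given an allocation rule with nondecreasing $v_i$, the associated all-pay contest charges
$$b_i(\theta)=\theta v_i(\theta)-\int_{\underline\theta}^{\theta}v_i(s)\,ds.\tag{1}$$
The *all-pay auction* is the contest of this form that selects the highest type, provided it exceeds a cutoff.

Given a nondecreasing $w\ge0$, the *Tullock lottery with tickets $w$* is the contest of this form with
$$x_i=\frac{w(\theta_i)}{\sum_jw(\theta_j)},\qquad 0/0:=0.$$
Here $v_i$ is nondecreasing because $x_i$ is nondecreasing in $\theta_i$. The price (1) is in general nonlinear in the number of tickets.

## 3. Main Result

### 3.1. Statement

For $p\in[0,\bar\theta]$, define
$$M(p):=E[\max(\psi,p)],\qquad \frac{dQ_p}{dP}:=\frac{\max(\psi,p)}{M(p)}.$$
Let $H(p)$ be the relative entropy of $Q_p$ with respect to $P$, and let $K:=H(0)>0$. Note that $M(0)=R_1$.

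For $p>0$, put $w_p:=\log(\max(\psi,p)/p)$. The function $H$ is continuous, $H(\bar\theta)=0$, and differentiation gives
$$H'(p)=-P(\psi<p)\,E_{Q_p}[w_p]/M(p).$$
Hence $H$ takes each value in $(0,K)$ exactly once.

**Theorem 1.** *Let the divergence be relative entropy, and let $\varepsilon:=\eta/(n-1)$.*

*(i) If $\varepsilon\ge K$, then $R_n=R_1$, so a posted price to one bidder is optimal.*

*(ii) If $\varepsilon<K$, then $R_n>R_1$ and no deterministic mechanism is optimal.*

*(iii) If $\varepsilon<K$, let $p$ solve $H(p)=\varepsilon$. The revenue $R^L_n$ of the Tullock lottery with tickets $w_p$ satisfies*
$$\frac{M(p)}{1+\gamma/n}\le R_n^L\le R_n\le M(p),\qquad\text{where }\ \gamma:=\frac{\operatorname{Var}_{Q_p}(w_p)}{E_{Q_p}[w_p]^2}.\tag{2}$$

The constants $p$, $M(p)$ and $\gamma$ depend only on $F$ and $\varepsilon$.

The belief $Q_p$ explains the form of the lottery. It overweights strong rivals in proportion to their virtual values. When every bidder holds this belief, the seller is indifferent among all bidders with $\psi_i\ge p$, so she loses nothing by holding a lottery among them. The tickets $w_p$ in turn make $Q_p$ the belief under which rivals hold the most tickets on average.

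### 3.2. Proof

We first remove the transfers and the incentive constraints from the problem. Let
$$W(x):=\sum_iE[\psi_i^+\,v_i(\theta_i)].$$

**Proposition 1 (Reduction).** *For every divergence satisfying Assumption D, the following hold.*

*(i) A feasible winner-favored mechanism has $T_i\le b_i$ a.e., with $b_i$ given by (1). Its revenue is at most $\sum_iE[\psi_iv_i]\le W(x)$.*

*(ii) If each $v_i$ is nondecreasing, the all-pay contest (1) is feasible and earns $\sum_iE[\psi_iv_i]$.*

*(iii) We have $R_n=\max_xW(x)$, and a symmetric maximizer exists. For every maximizer, each $v_i$ agrees a.e. on $\{\psi>0\}$ with a nondecreasing function. After excluding the types with $\psi\le0$ and changing it on a null set, every maximizer is the allocation rule of an optimal all-pay contest.*

*Proof.* See Appendix A. ∎

The reduced problem is a zero-sum game between the seller and an opponent who chooses the bidders' beliefs. Let $\mathcal Z$ be the set of profiles $(Z_1,\dots,Z_n)\in L^1(P^n)^n$ with $Z_i(\theta_i,\cdot)\in\Delta$ for a.e. $\theta_i$. We call $\psi_i^+Z_i$ bidder $i$'s *score*, and write $\Pi:=\max_i\psi_i^+Z_i$.

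**Proposition 2 (Saddle point).** *Under relative entropy, there is a $Z\in\mathcal Z$, invariant under permutations of the bidders, such that $R_n=E[\Pi]$ and every maximizer $x$ of $W$ satisfies the following a.e.*

*(a) If $\psi_i>0$, then $Z_i(\theta_i,\cdot)$ is a worst-case belief for $x_i(\theta_i,\cdot)$.*

*(b) If $x_i>0$, then bidder $i$'s score equals $\Pi$. If $\Pi>0$, then $\sum_ix_i=1$.*

**Lemma 1.** *Under relative entropy, let $\pi$ be bounded with $V(\pi)>\operatorname{ess\,inf}\pi$. Its worst-case belief is unique and equals $e^{-\pi/\lambda}/E[e^{-\pi/\lambda}]$ for some $\lambda>0$.*

*Proofs.* See Appendix A. ∎

*Proof of Theorem 1.*

**Step 1: the upper bound.** Take any $p$ with $H(p)\le\varepsilon$, and let $y_j=\max(\psi_j,p)$. The density $\prod_{j\ne i}(y_j/M(p))$ has entropy $(n-1)H(p)\le\eta$. Since $\psi_i^+\le y_i$, every allocation rule satisfies
$$W(x)\le\frac{1}{M(p)^{n-1}}\,E\Big[\Big(\prod_jy_j\Big)\sum_ix_i\Big]\le M(p).$$
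This is the last inequality in (2). Taking $p=0$ proves (i).

**Step 2: the lottery.** Write $w=w_p$, $Q=Q_p$, $M=M(p)$, $A=E_Q[w]$ and $S=\sum_{j\ne i}w(\theta_j)$. Then $E[e^w]=M/p$ and $\varepsilon=A-\log(M/p)$. For $Z\in\Delta$, the Gibbs variational inequality gives
$$E[ZS]\le E[Z\log Z]+\log E[e^S]\le(n-1)A.$$
By Jensen's inequality, $v_i\ge w/(w+(n-1)A)$. Moreover, $\psi\,dP=M\,dQ$ on $\{w>0\}$. Proposition 1(ii) and the Cauchy–Schwarz inequality now yield
$$R_n^L\ge nM\,E_Q\Big[\frac{w}{w+(n-1)A}\Big]\ge\frac{nMA^2}{E_Q[w^2]+(n-1)A^2}=\frac{M}{1+\gamma/n}.$$
This proves (iii).

**Step 3: the value of competition.** Suppose that $R_n=R_1$, and take $Z$ from Proposition 2. Every score has mean $R_1=E[\Pi]$, so every score equals $\Pi$ a.e. Thus $\Pi/R_1$ is a density on $\Theta^n$ whose marginals all equal $Q_0$.

Entropy relative to a product measure is at least the sum of the marginal entropies, so this density has entropy at least $nK$. The chain rule, applied to $\Pi/R_1=(\psi_1^+/R_1)Z_1$, shows that its entropy is at most $K+\eta$. Hence $\varepsilon\ge K$, which proves the first claim of (ii).

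**Step 4: the need for randomization.** Suppose that a deterministic $x$ maximizes $W$. We show that $W(x)\le R_1$. Together with Step 3, this completes the proof.

Fix $i$, and suppose that $C:=\{\theta:\psi(\theta)>0,\ 0<v_i(\theta)<1\}$ has positive measure. By (a) and Lemma 1, for a.e. $\theta\in C$ the belief $Z_i(\theta,\cdot)$ takes the values
$$z^w(\theta)=\frac{v_i(\theta)}{X_i(\theta)}\in(0,1)\quad\text{and}\quad z^l(\theta)=\frac{1-v_i(\theta)}{1-X_i(\theta)}>1$$
on the winning and losing events, respectively.

We have $v_i=g(X_i)$, where $g(q)$ is the least $q'$ such that the entropy of Bernoulli$(q')$ relative to Bernoulli$(q)$ is at most $\eta$. Relative entropy is jointly convex, so $g$ is convex, with $g(0)=0$ and $g(1)=1$. Consequently $g$ is strictly increasing where it is positive, and both $g(q)/q$ and $(1-g(q))/(1-q)$ are nondecreasing. Proposition 1(iii) then shows that $\psi z^w$ and $\psi z^l$ are strictly increasing on $C$, after a null set is removed.

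Choose a rational $c$ such that $B:=\{\theta\in C:\psi z^w<c<\psi z^l\}$ has positive measure, and consider type profiles in $B^n$. By symmetry of $Z$, the score of each bidder $j$ is either $(\psi z^w)(\theta_j)$ or $(\psi z^l)(\theta_j)$. The scores are therefore positive and a.e. pairwise distinct.

By (b), bidder $i$ wins exactly when her score is the highest. She also wins exactly when $Z_i=z^w$. Thus, a.e. on $B^n$,

> bidder $i$ has the highest score if and only if her score is below $c$.

This statement involves only $Z$, so by symmetry it holds for every bidder. The highest score is then below $c$ while all other scores are above $c$, a contradiction.

It follows that $v_i\in\{0,1\}$ a.e. on $\{\psi>0\}$, for every $i$. A type with $v_i=1$ wins almost surely. By independence, at most one bidder has a positive measure of such types. Hence $W(x)\le E[\psi^+]=R_1$. ∎

## 4. Large contests

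### 4.1. Fixed ambiguity per rival

Relative entropy adds over independent draws. A fixed doubt about the distribution of each rival therefore corresponds to $\eta=(n-1)\varepsilon$.

**Corollary 1.** *Let the divergence be relative entropy, with $\eta=(n-1)\varepsilon$ for a fixed $\varepsilon\in(0,K)$. As $n\to\infty$:*

*(i) the revenue of the all-pay auction tends to $0$, uniformly in the cutoff;*

*(ii) the supremum of revenue over deterministic feasible winner-favored mechanisms tends to $R_1$;*

*(iii) both $R_n$ and $R_n^L$ equal $M(p)-O(1/n)$, and $M(p)>R_1$.*

*Proof.* Part (iii) follows from Theorem 1. In a deterministic mechanism, a type that loses with probability at least $e^{-\eta}$ has $v_i=0$, because the reference belief conditioned on losing belongs to $\Delta$. In the all-pay auction, $v_i(\theta)>0$ therefore requires $1-F(\theta)<e^{-\eta}$. Revenue is at most $n\bar\theta e^{-\eta}$, which proves (i).

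For (ii), call bidder $i$ *active* if $v_i(\theta_i)>0$, and let $a_i$ be the probability of this event. An active bidder wins with probability above $1-e^{-\eta}$, so $\sum_ia_i\le1/(1-e^{-\eta})$. If two bidders are active, then some active bidder loses. This has probability at most $e^{-\eta}\sum_ia_i\le1/(e^\eta-1)$.

Let $a_1$ be the largest $a_i$, and put $\sigma=\sum_{i\ge2}a_i$. Split the bidders into two groups whose sums of $a_i$ differ by at most $a_1$. Each sum is at least $\sigma/2$, so independence gives
$$(1-e^{-\sigma/2})^2\le1/(e^\eta-1).$$
Thus $\sigma\to0$ uniformly over mechanisms, and $W(x)\le R_1+\bar\theta\sigma$. A posted price attains $R_1$. ∎

**Example 1.** Let values be uniform on $[0,1]$, so that $K=2\log2-\tfrac12\approx0.886$. For $\varepsilon=H(\tfrac12)\approx0.024$, the three limits in Corollary 1 are $0$, $1/4$ and $9/16$.

The bounds (2) do not depend on bidders fearing correlation. Suppose that their priors are only the i.i.d. beliefs $Q^{n-1}$ with $Q$ of relative entropy at most $\varepsilon$. Then (2) holds with $R_n$ replaced by the supremum of revenue over feasible all-pay contests. Indeed, for all-pay contests Proposition 1(i)–(ii) holds for this set of priors as well. Step 1 uses only the belief $Q_p^{n-1}$, and the estimate in Step 2 holds on every subset of $\Delta$.

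### 4.2. Fixed total ambiguity

We now hold $\eta$ fixed and allow general divergences.

**Assumption G.** $\phi(z)/(z\sqrt{\log z})\to\infty$ as $z\to\infty$.

This covers relative entropy, the $\chi^2$-divergence and bounded likelihood ratios, but not contamination. Let $N$ be standard normal, and define its ambiguity premium by
$$\kappa:=\sup\{E[Nz(N)]:\ z\ge0\text{ bounded},\ E[z(N)]=1,\ E[\phi(z(N))]\le\eta\}.$$
Under relative entropy, $\kappa=\sqrt{2\eta}$. Set
$$\delta_n:=\Big(\frac{6\kappa^2\bar\theta^2}{nf(\bar\theta)}\Big)^{1/3},\qquad m_n:=\tfrac12\,nf(\bar\theta)\,\delta_n.$$

**Theorem 2.** *Fix $F$, $\phi$ and $\eta$, and suppose that Assumption G holds. Then $0<\kappa<\infty$, and the following hold as $n\to\infty$.*

*(i) We have $R_n=\bar\theta-(1+o(1))\delta_n$. The revenue of the Tullock lottery with tickets $\big(1-n(1-F(\theta))/m_n\big)^+$ has the same expansion.*

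*(ii) In every sequence of optimal mechanisms, the object is awarded with probability tending to one. The rank of the winner's type, counted from the top and divided by $m_n$, converges in distribution to the law with density $2(1-u)$ on $[0,1]$.*

*Proof.* See Appendix B. ∎

The rate reflects a simple trade-off. If about $m$ bidders hold tickets, the total number of tickets has relative fluctuations of order $m^{-1/2}$, and the bidders demand a premium of that order. Admitting $m$ bidders lowers the winner's virtual value by an amount of order $m/n$. The two losses balance when $m$ is of order $n^{2/3}$.

The next result shows that any mechanism earning nearly $\bar\theta$ must be close to a proportional lottery.

**Proposition 3.** *Choose $\beta\in(0,1]$ such that $\phi\le\eta$ on $[1-\beta,1+\beta]$.*

*(i) A feasible winner-favored mechanism with revenue $(1-\ell)\bar\theta$ satisfies*
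$$E\sum_i\Big|x_i-\frac{T_i^+(\theta_i)}{\sum_jT_j^+(\theta_j)}\Big|\le\frac{7\ell}{\beta}.$$

*(ii) There is an $\ell_0>0$, depending only on $F$ and $\beta$, such that every deterministic feasible winner-favored mechanism earns at most $(1-\ell_0)\bar\theta$, for every $n$.*

*Proof.* See Appendix B. ∎

Under Assumption G, every optimal mechanism therefore awards the object in proportion to expected payments, up to an error $O(n^{-1/3})$. This describes equilibrium play. We do not claim that linearly priced tickets attain the constant in Theorem 2.

## 5. Exactly optimal allocation rules

Under relative entropy, the exact optimum is described by two numbers for each type.

**Proposition 4.** *Under relative entropy, there are functions $a:\Theta\to\mathbb R$ and $\lambda:\Theta\to[0,\infty)$, and an optimal all-pay contest, such that a.e.*
$$x_i=\big(a(\theta_i)-\lambda(\theta_i)\,\tau\big)^+.$$
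*The number $\tau$ depends on the type profile and solves $\sum_ix_i=1$ whenever some $\lambda(\theta_i)$ is positive.*

*Proof.* Take a symmetric maximizer of $W$. Set $x_i(\theta,\cdot)=0$ if $\psi(\theta)\le0$. Whenever $v_i(\theta)=\operatorname{ess\,inf}x_i(\theta,\cdot)$, lower $x_i(\theta,\cdot)$ to that constant. These changes preserve $W$. For all these types, let $a$ be the constant and let $\lambda=0$.

For the remaining types, Proposition 2(a) and Lemma 1 show that the score is $\exp((a-x_i)/\lambda)$, where $\lambda>0$ and $a=\lambda\log\big(\psi/E[e^{-x_i(\theta,\cdot)/\lambda}]\big)$. If such a type is present, then $\Pi>0$, and we put $\tau=\log\Pi$. By Proposition 2(b), $a-x_i\le\lambda\tau$, with equality when $x_i>0$, and $\sum_ix_i=1$. Proposition 1(iii) supplies the transfers. ∎

For two bidders with $\lambda_1,\lambda_2>0$, the probability $x_1$ is the truncation to $[0,1]$ of
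$$\frac{\lambda_1}{\lambda_1+\lambda_2}+\frac{\lambda_1\lambda_2}{\lambda_1+\lambda_2}\Big(\frac{a_1}{\lambda_1}-\frac{a_2}{\lambda_2}\Big).$$
This combines the ratio form of Tullock (1980) with the difference form of Che and Gale (2000).

In the contamination model, the solution is fully explicit. Let $\Psi:=\max_j\psi_j^+$ and
$$J(\theta):=\eta\,\psi^+(\theta)-(1-\eta)\,E[\Psi-\psi_1^+\mid\theta_1=\theta].$$
The function $J$ is continuous and nondecreasing, and $J(\bar\theta)=\eta\bar\theta>0$.

**Proposition 5.** *In the contamination model, $R_n=(1-\eta)E[\Psi]+E[J^+]$. An optimal all-pay contest guarantees probability $1/n$ to each bidder with $J(\theta_i)>0$. It gives the remaining probability to the highest type if her virtual value is positive.*

*Proof.* Here $v_i=(1-\eta)X_i+\eta a_i$, where $a_i(\theta)=\operatorname{ess\,inf}x_i(\theta,\cdot)$. Since $x_i\ge a_i$ a.e.,
$$\sum_i\psi_i^+x_i\le\Psi-\sum_ia_i(\Psi-\psi_i^+).$$
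Hence $W(x)\le(1-\eta)E[\Psi]+\sum_iE[a_iJ]$. Independence implies $\sum_i\operatorname{ess\,sup}a_i\le1$, so the last sum is at most $E[J^+]$. The stated rule attains this bound and is nondecreasing in each bidder's own type. Proposition 1 completes the proof. ∎

The all-pay auction with the optimal cutoff earns $(1-\eta)E[\Psi]$. Thus Corollary 4(ii) of Baik and Hwang (2021) fails for every $\eta\in(0,1)$ once their restrictions on the allocation rule are dropped, and $E[J^+]>0$ is exactly the cost of those restrictions.

## 6. Discussion

### 6.1. Related literature

**Auctions with ambiguity.** The closest work is Baik and Hwang (2021), from which we take the model and the winner-favored class. Hwang et al. (2026) develop its first-price part. The envelope inequality in Proposition 1 is due to Bose et al. (2006), the virtual-value calculation to Myerson (1981), and the optimality of the transfers (1) for deterministic rules to Baik and Hwang. Stong (2018) studies equilibrium in the all-pay auction under ambiguity. To our knowledge, the optimal random allocation rule in the winner-favored class has not been studied.

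**Noise in contests.** Lotteries can outperform unbiased all-pay auctions when contestants are known to be asymmetric (Epstein et al., 2013). Letina et al. (2023) obtain optimal nested Tullock contests in a model without private types, and Zhang (2024) shows that convex effort costs can make prize splitting optimal. Our bidders are symmetric and have linear costs, so without ambiguity an all-pay auction would be optimal. In Drugov and Ryvkin (2025) and Ryvkin and Wu (2026), it is the designer who faces ambiguity. The same holds for the proportional common-value auction of Brooks and Du (2021).

**Risk sharing and robustness.** The idea that randomization hedges ambiguity goes back to Raiffa (1961). Proposition 2(b) is a version of Borch's (1962) rule with virtual values as welfare weights, and Proposition 4 parallels the linear sharing rules of Wilson (1968). Lemma 1 is the exponential tilting familiar from robust control (Hansen and Sargent, 2001).

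### 6.2. Conclusion

When bids are sunk, luck is the seller's means of insuring ambiguity averse bidders. Under relative entropy, she uses it whenever competition has any value. In both large-contest regimes studied here, a Tullock lottery is asymptotically optimal and deterministic mechanisms are not.

For a finite number of bidders under relative entropy, we have determined the form of the optimum and bounded its value, but we have no closed form for the functions $a$ and $\lambda$. The corresponding problem for auctions in which losers pay nothing is also left open.

## Appendix A. Proofs for Section 3

*Proof of Proposition 1.* (i) For $\theta>\hat\theta$, incentive compatibility and superadditivity of $V$ give
$$(\theta-\hat\theta)\,v_i(\hat\theta)\le U_i(\theta)-U_i(\hat\theta)\le\theta-\hat\theta.$$
Thus $U_i$ is Lipschitz and $U_i'\ge v_i$ a.e. Since $U_i(\underline\theta)\ge0$, we obtain $U_i(\theta)\ge\int_{\underline\theta}^\theta v_i$.

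We claim that $U_i\le\theta v_i-T_i$ a.e. For all-pay contests this is an identity. In general, Definition 1 says that $x_i(\theta,\cdot)$ and $-t_i(\theta,\cdot)$ are comonotone. As $P^{n-1}$ is atomless, both are nondecreasing functions of a single uniform variable $\xi$.

Given $Z\in\Delta$, let $\tilde Z\in\Delta$ be the nonincreasing function of $\xi$ with the same law as $Z$. The Hardy–Littlewood inequality gives $E[\tilde Zx_i]\le E[Zx_i]$, and Chebyshev's association inequality gives $E[\tilde Zt_i]\ge T_i$. Therefore $U_i\le\theta E[Zx_i]-T_i$, and taking the infimum over $Z$ proves the claim.

Combining the two bounds yields $T_i\le b_i$. By Fubini's theorem, $E[b_i]=E[\psi_iv_i]$.

(ii) Type $\theta$ obtains $\int_{\underline\theta}^\theta v_i\ge0$ from the truth. Reporting $\hat\theta$ lowers this by $\int_{\hat\theta}^\theta(v_i(s)-v_i(\hat\theta))\,ds\ge0$.

(iii) Let $L(x,Z):=\sum_iE[\psi_i^+Z_ix_i]$. Choosing near-minimizers from a countable dense subset of $\Delta$ shows that $W(x)=\inf_{Z\in\mathcal Z}L(x,Z)$. So $W$ is concave and weak-star upper semicontinuous on the weak-star compact convex set of allocation rules. A maximizer exists, and averaging it over permutations gives a symmetric one.

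Suppose that a maximizer violates the monotonicity claim for bidder $i$. Then $\{\psi>0\}$ contains sets $A$ and $B$ of equal positive measure, with $A$ to the left of $B$, such that $v_i>c$ on $A$ and $v_i<c$ on $B$ for some $c$. Relabel bidder $i$'s types by a measure-preserving exchange of $A$ and $B$. The set $\Delta$ is invariant under this relabeling, so $v_j$ is unchanged for $j\ne i$. Since $\psi$ is strictly increasing, $W$ strictly increases, a contradiction.

Finally, set $x_i=0$ when $\psi_i\le0$. Then $v_i$ equals a nondecreasing $\tilde v_i:\Theta\to[0,1]$ outside a null set of exceptional types. If only bidder $i$ reports an exceptional type, give her probability $\tilde v_i(\theta_i)$ and give the others zero. If several bidders do, keep the object. All priors are absolutely continuous, so now $v_i=\tilde v_i$ everywhere. By (ii), the resulting contest earns $W(x)$. ∎

*Proof of Proposition 2.* The set $\mathcal Z$ is convex, closed in $L^1$ by Fatou's lemma, and uniformly integrable by the entropy bound. It is therefore weakly compact. The function $L$ is bilinear and separately continuous on a product of compact convex sets, so the minimax theorem (Sion, 1958) gives
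$$R_n=\min_Z\max_xL(x,Z)=\min_ZE[\Pi].$$
The set of minimizers is convex and invariant under permutations, so it contains a symmetric $Z$. For any maximizer $x$,
$$R_n=W(x)\le L(x,Z)\le E[\Pi]=R_n.$$
Equality in the first inequality gives (a), and equality in the second gives (b). ∎

*Proof of Lemma 1.* Let $Z_s=e^{-s\pi}/E[e^{-s\pi}]$. Its entropy is continuous in $s$ and vanishes at $s=0$. As $s\to\infty$, $E[Z_s\pi]\to\operatorname{ess\,inf}\pi<V(\pi)$, so $Z_s\notin\Delta$ for large $s$. Choose $s>0$ at which the entropy equals $\eta$. For $Z\in\Delta$,
$$0\le E[Z\log(Z/Z_s)]\le s\big(E[Z\pi]-E[Z_s\pi]\big),$$
and the first inequality is strict unless $Z=Z_s$. Take $\lambda=1/s$. ∎

## Appendix B. Proofs for Section 4

*Proof of Theorem 2.* Taking $z(N)=1+\beta\operatorname{sign}(N)$ with $\beta$ small shows that $\kappa>0$. For $y,z\ge0$, distinguishing whether $z\le e^{y^2/12}$ gives
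$$zy\le ye^{y^2/12}+z\sqrt{12\log^+z}.\tag{3}$$
By Assumption G, the variables $Z\sqrt{\log^+Z}$ with $E[\phi(Z)]\le\eta$ are uniformly integrable. With (3), this gives $\kappa<\infty$.

Write $m=m_n$, $\delta=\delta_n$ and $u_i=n(1-F(\theta_i))/m$, so that $u_i$ is uniform on $[0,n/m]$. The definitions and Assumption F imply
$$\frac{\bar\theta\kappa}{\sqrt m}=\frac{\delta}{\sqrt3},\qquad\frac{\bar\theta-\psi_i}{\delta}=u_i+o(1),\qquad\frac{\bar\theta-\psi_i}{\delta}\ge c_0u_i.\tag{4}$$
The second relation holds uniformly for bounded $u_i$. The third holds everywhere, with $c_0>0$ independent of $n$.

**Step 1: the revenue of the lottery.** Let $w_j=(1-u_j)^+$ and $S=\sum_{j\ne i}w_j$. Put
$$B=1+E[S]=\frac m2+O(1),\qquad\sigma^2=\operatorname{Var}(S)\sim\frac m3,\qquad Y=\frac{\min(S-E[S],B)}{\sigma}.$$
The function $1/(1+S)$ is positive and lies above its tangent at $E[S]$. Hence
$$x_i\ge\frac{w_i}{1+S}\ge\frac{w_i}{B}\Big(1-\frac{\sigma}{B}Y\Big).\tag{5}$$

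We claim that $\sup_{Z\in\Delta}E[ZY]\le\kappa+o(1)$. Write $Y=q_n(N)$, where $N$ is a standard normal variable on $\Theta^{n-1}$ and $q_n$ is nondecreasing. By the central limit theorem, $q_n$ tends to the identity locally uniformly. By the Hardy–Littlewood inequality, it suffices to consider $Z=z(N)$ with $z$ nondecreasing.

Let $N_k$ be the truncation of $N$ to $[-k,k]$. For fixed $k>0$,
$$Y\le N_k+o(1)+Y^+\mathbf 1\{N>k\}.$$
Replace $z$ on $\{N>k\}$ by its conditional mean. This leaves $E[z(N)N_k]$ unchanged and produces a bounded nondecreasing density $\tilde z$ in the ball. Since $N-N_k$ is a nondecreasing function of $N$ with mean zero,
$$E[z(N)N_k]\le E[\tilde z(N)N]\le\kappa.$$

For large $n$ we have $B\le2\sigma^2$, and Bernstein's inequality gives $\Pr(Y\ge y)\le e^{-y^2/4}$ for all $y\ge0$. Thus $Y^+e^{(Y^+)^2/12}$ is bounded in $L^2$. By (3) and uniform integrability, $E[ZY^+\mathbf 1\{N>k\}]\to0$ as $k\to\infty$, uniformly in $Z$ and in large $n$. The claim follows.

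By (4), $nE[\psi_iw_i]=m(\bar\theta/2-\delta/6+o(\delta))$, and $\psi_i>0$ on $\{w_i>0\}$ for large $n$. Using (5) and $1/m=o(\delta)$, the lottery earns at least
$$\Big(\bar\theta-\frac\delta3+o(\delta)\Big)\Big(1-\frac{2\kappa+o(1)}{\sqrt{3m}}\Big)=\bar\theta-\delta+o(\delta).\tag{6}$$

**Step 2: a bound for every allocation rule.** For any sequence of allocation rules, define measures on $[0,\infty)$ by
$$\mu_n(A)=\sum_iE[v_i\mathbf 1\{u_i\in A\}],$$
and write their total mass as $1-\ell_n\le1$. We show that every continuous, compactly supported $h$ on $[0,\infty)$ with $\|h\|_2=1$ satisfies
$$\sqrt m\,\ell_n\ge\kappa\int h\,d\mu_n-o(1).\tag{7}$$

Let $z_0$ be admissible in the definition of $\kappa$. For $r,s\in(0,1)$, put
$$z(a)=s+(1-s)\,E\big[z_0(ra+\sqrt{1-r^2}\,N)\big].$$
This function has bounded first and second derivatives, and its values lie in a compact subset of the interior of $\{\phi<\infty\}$. It satisfies $E[z(N)]=1$, and $E[\phi(z(N))]\le(1-s)\eta$ by Jensen's inequality. Gaussian integration by parts gives
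$$E[z'(N)]=E[Nz(N)]=(1-s)\,r\,E[Nz_0(N)],$$
which can be made arbitrarily close to $\kappa$.

Let $\xi_j=(h(u_j)-E[h(u_j)])/\sqrt m$. These variables are $O(m^{-1/2})$ and have variance $(1+o(1))/n$. Hence $\sum_{j\ne i}\xi_j$ converges in distribution to $N$. Define $G(a)=E[z(a+\sum_{j\ne i}\xi_j)]$. Then $G(0)\to1$, $G'(0)\to E[z'(N)]$, and $G''$ is uniformly bounded.

Given $\theta_i$, the function $z(\sum_j\xi_j)/G(\xi_i)$ is a density. Its divergence tends to $E[\phi(z(N))]<\eta$ uniformly in $\theta_i$, so it belongs to $\Delta$ for large $n$. Evaluating $x_i$ under this belief and summing over bidders, we obtain
$$\sum_iE[G(\xi_i)v_i]\le E\Big[z\Big(\sum_j\xi_j\Big)\sum_ix_i\Big]\le E[G(\xi_1)]=G(0)+O(1/n).$$
On the left, $G(\xi_i)=G(0)+G'(0)h(u_i)/\sqrt m+o(m^{-1/2})$ uniformly. Rearranging gives (7) with $E[z'(N)]$ in place of $\kappa$. Letting $E[z'(N)]$ approach $\kappa$ proves (7).

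**Step 3: optimal mechanisms.** Consider a sequence of optimal mechanisms. By Proposition 1(i) and (4),
$$\frac{\bar\theta-R_n}{\delta}\ge\frac{\sqrt m\,\ell_n}{\sqrt3\,\kappa}+\int\frac{\bar\theta-\psi}{\delta}\,d\mu_n.$$
By (6), the left side is at most $1+o(1)$. Hence $\sqrt m\,\ell_n$ is bounded, and $(\mu_n)$ is tight by (4).

Take any subsequence along which the left side tends to $\Lambda\le1$, $\sqrt m\,\ell_n/\kappa$ tends to $L$, and $\mu_n$ converges weakly to a probability measure $\mu$. By (7), $\mu$ has a density $\rho$ with $\|\rho\|_2\le L$. Since $\|(1-u)^+\|_2=1/\sqrt3$, the Cauchy–Schwarz inequality gives
$$1\ge\Lambda\ge\frac{\|\rho\|_2}{\sqrt3}+\int u\rho(u)\,du\ge\int\big[(1-u)^++u\big]\rho(u)\,du\ge1.$$
So $\Lambda=1$, and the equality case forces $\rho(u)=2(1-u)^+$. As the subsequence was arbitrary, this and (6) prove (i).

The law of the winner's $u_i$ dominates $\mu_n$ and has mass at most one, so it has the same weak limit. Finally, $\#\{j:u_j\le u\}/m\to u$ in probability, uniformly on bounded intervals. This proves (ii). ∎

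*Proof of Proposition 3.* (i) Let $y_i=T_i^+/\bar\theta$. By Proposition 1(i), $y_i\le v_i\le X_i$, and
$$1-\ell\le\sum_iE[y_i]\le\sum_iE[X_i]\le1.$$
Given $\theta_i$, let $A=\{x_i>X_i\}$. The belief $1-\beta(\mathbf 1_A-\Pr(A))$ belongs to $\Delta$, which gives
$$v_i\le X_i-\tfrac\beta2\,E\big[\,|x_i-X_i|\ \big|\ \theta_i\big].$$
Therefore
$$\sum_iE|x_i-X_i|\le\frac{2\ell}{\beta},\qquad\sum_iE|x_i-y_i|\le\frac{3\ell}{\beta}.\tag{8}$$
Moreover,
$$\sum_i\Big|y_i-\frac{y_i}{\sum_jy_j}\Big|\le\Big|1-\sum_iy_i\Big|\le1-\sum_ix_i+\sum_i|x_i-y_i|.$$
The right side has expectation at most $4\ell/\beta$. The triangle inequality proves (i).

(ii) Suppose that $\ell\to0$ along a sequence of deterministic mechanisms, and let $Y=\sum_iX_i(\theta_i)$. By (8), $E|Y-1|\to0$. The summands are independent and lie in $[0,1]$, so $E[e^Y]\le e^{e-1}$. It follows that $\operatorname{Var}(Y)\to0$.

On the other hand, a deterministic rule has $E|x_i-X_i|=2E[X_i(1-X_i)]$. By (8),
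$$\operatorname{Var}(Y)=\sum_i\big(E[X_i^2]-E[X_i]^2\big)\ge1-\ell-\frac\ell\beta-\max_iE[X_i].$$
Revenue is at most $\sum_iE[\theta_iX_i]$, so $E[(\bar\theta-\theta_i)X_i]\le\bar\theta\ell$ for each $i$. Hence $E[X_i]\le1-F(\bar\theta-s)+\bar\theta\ell/s$ for every $s>0$, and $\max_iE[X_i]\to0$. Thus $\liminf\operatorname{Var}(Y)\ge1$, a contradiction. ∎
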